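# An exchange proof for the Scaling PD-algorithm: The time cost tradeoff problem with convex costs and integer durations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hochbaum's Scaling PD-algorithm solves the time cost tradeoff problem, with convex expediting costs and integer durations, by $O(n^2\log\frac{U}{4n})$ minimum cut computations. Here $n$ is the number of arcs, $U$ is the largest duration range, and the logarithm is read as at least 1. Her proof relies on the proximity theorem of Hochbaum and Shanthikumar, on total unimodularity, and on the optimality of the Phillips–Dessouky (PD) algorithm. We give a short proof that assumes none of these. One exchange between two schedules, verified arc by arc, yields both the proximity bound and the optimality of a PD iteration. The running time is unchanged, and so is the algorithm, apart from three small corrections.

## 1 The simplification

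The PD-algorithm [Phillips and Dessouky (1977)] shortens a project one time unit at a time, by a minimum cut in the graph of critical arcs. A scaling version appeared in [Hochbaum (2016)]. After a counterexample of Megow and Simon, it was replaced in the erratum [Hochbaum (2023)] by the Scaling PD-algorithm, whose analysis needs two facts:

1. An optimal solution in multiples of $\Delta$ lies within $n\Delta$ of a true optimum.
2. Repeated minimum cuts find an optimal solution in multiples of $\Delta$.

The erratum derives the first from total unimodularity and the general proximity theorem of [Hochbaum and Shanthikumar (1990)]. It takes the second as known. That fact also deserves a proof: [Luo, Jin and Ye (2024)] report that they could not find one in the original paper.

We obtain both facts by one operation. Given two schedules, move each toward the other by a part of the difference between their event times. This does not increase their combined cost. Taking the remainders modulo $\Delta$ as the part gives the first fact, and taking a single step of size $\Delta$ gives the second. The argument needs no duality, no flows and no rule for breaking ties.

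Other minimum cut methods solve the same problem. The method of [Ahuja, Hochbaum and Orlin (2004)] uses fewer cuts in larger graphs, and also depends on proximity-scaling. Steepest descent on the event times needs only $O(|V|)$ cuts per scaling stage. Its analysis combines the proximity theorem for L-convex functions ([Iwata and Shigeno (2002)]; Theorem 7.18 of [Murota (2003)]) with a separate bound on the number of descent steps [Kolmogorov and Shioura (2009)]. The recent proof of that bound in [Murota and Shioura (2023)] selects an extremal optimum and excludes several cases by contradiction. Here each of the two facts follows from one explicit substitution in the same lemma, and applies directly to Hochbaum's algorithm.

The ingredients have precedents. For event times alone, our exchange inequality is a form of translation submodularity (Section 7.1 of [Murota (2003)]) and of the contraction inequality of [Bénilan and Picard (1979)]. Rounding the coefficients in a decomposition of the difference of two solutions is the method of [Cook et al. (1986)]. Decomposing that difference by level sets is also how L-convex proximity is proved, with the same constant as below. What this note adds is a median rule that carries the durations along with the event times, and the reduction of the whole analysis to that one exchange. None of the cited results is used in the proofs.

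## 2 Problem formulation

The project network $G=(V,A)$ is acyclic, and every node lies on a path from the start $s$ to the finish $f$. We put $n=|A|$, counting a precedence arc as an activity whose duration is fixed at 0. Thus $|V|\le n+1$.

Arc $(i,j)$ is to receive an integer duration $x_{ij}$ between the integers $\underline d_{ij}$ and $d_{ij}$. Its expediting cost $c_{ij}(x_{ij})$ is convex and nonincreasing, with $c_{ij}(d_{ij})=0$. (Any convex cost takes this form after we lower $d_{ij}$ to an integer minimizer, found by binary search, and subtract a constant.) Write $C(\mathbf x)=\sum c_{ij}(x_{ij})$, and let the *makespan* $L(\mathbf x)$ be the length of a longest $s,f$-path. For a target $T^*\ge L(\underline{\mathbf d})$, the problem is

$$
(\mathsf{TCT})\qquad \min\{C(\mathbf x):\ \mathbf x\in\mathbb Z^A,\ \ L(\mathbf x)\le T^*,\ \ \underline{\mathbf d}\le \mathbf x\le \mathbf d\}.
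$$

Arithmetic operations and cost evaluations take unit time. We write $T(|V|,|A|)$ for the time, at least linear, of a minimum cut computation with $|V|$ nodes and $O(|A|)$ arcs.

Scaling rounds the duration bounds outward, so the costs must be extended to all integers. Fix $M>C(\underline{\mathbf d})$ and set

$$
c_{ij}(z)=0\quad (z>d_{ij}),\qquad\qquad c_{ij}(z)=c_{ij}(\underline d_{ij})+M(\underline d_{ij}-z)\quad (z<\underline d_{ij}).
$$

The extended costs are nonnegative, nonincreasing and convex on $\mathbb Z$. Let $(\mathsf P)$ be TCT with these costs and without the bounds $\underline{\mathbf d}\le\mathbf x\le\mathbf d$. Violating a lower bound costs at least $M$, which exceeds the cost of the feasible vector $\underline{\mathbf d}$. Replacing $\mathbf x$ by the coordinatewise minimum $\min\{\mathbf x,\mathbf d\}$ preserves cost and feasibility. Hence every optimum of TCT is an optimum of $(\mathsf P)$, and every optimum $\mathbf x$ of $(\mathsf P)$ gives the optimum $\min\{\mathbf x,\mathbf d\}$ of TCT.

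### 2.1 An exchange between two schedules

A *schedule* is a pair $(\mathbf x,\mathbf t)\in\mathbb Z^A\times\mathbb Z^V$ with $t_s=0$ and $x_{ij}\le t_j-t_i$ on every arc. Summing along a path shows that $L(\mathbf x)\le t_f$. Equality holds for the *earliest times* of $\mathbf x$, where $t_i$ is the length of a longest $s,i$-path.

Call $\mathbf h\in\mathbb Z^V$ a *part* of $\mathbf w\in\mathbb Z^V$ if $h_s=0$ and, for all nodes $i$ and $j$, the number $h_j-h_i$ lies between $0$ and $w_j-w_i$. Throughout, "between" includes the endpoints, which may come in either order.

Let $(\mathbf x,\mathbf t)$ and $(\mathbf x',\mathbf t')$ be schedules, and let $\mathbf h$ be a part of $\mathbf t'-\mathbf t$. We move their times toward each other by $\mathbf h$, and their durations by

$$
y_{ij}=\operatorname{median}\{0,\ h_j-h_i,\ x'_{ij}-x_{ij}\}. \tag{1}
$$

Fix an arc $(i,j)$ and drop its subscripts. Put $\tau=t_j-t_i$, $\tau'=t'_j-t'_i$ and $\eta=h_j-h_i$. The median of three numbers lies between any two of them. So $x+y$ and $x'-y$ lie between $x$ and $x'$. As their sum is $x+x'$, convexity gives

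$$
c(x+y)+c(x'-y)\le c(x)+c(x').
$$

Likewise $\tau+\eta$ and $\tau'-\eta$ lie between $\tau$ and $\tau'$, so both are at least $m=\min\{x,x'\}$. Therefore

$$
\begin{aligned}
x+y&=\operatorname{median}\{x,\ x+\eta,\ x'\}\le\max\{m,\ x+\eta\}\le\tau+\eta,\\
x'-y&=\operatorname{median}\{x',\ x'-\eta,\ x\}\le\max\{m,\ x'-\eta\}\le\tau'-\eta,
\end{aligned}
$$

and the new durations fit the new times. Finally, $h_f$ lies between $0$ and $t'_f-t_f$. We have shown the following.

**Lemma 2.1 (Exchange)** *Let $(\mathbf x,\mathbf t)$ and $(\mathbf x',\mathbf t')$ be schedules, let $\mathbf h$ be a part of $\mathbf t'-\mathbf t$, and define $\mathbf y$ by (1). Then $(\mathbf x+\mathbf y,\mathbf t+\mathbf h)$ and $(\mathbf x'-\mathbf y,\mathbf t'-\mathbf h)$ are schedules. Their durations and finish times lie between those of the given schedules, and*

$$
C(\mathbf x+\mathbf y)+C(\mathbf x'-\mathbf y)\le C(\mathbf x)+C(\mathbf x'). \tag{2}
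$$

### 2.2 The $\Delta$-scaling problem

For a positive integer $\Delta$, the $\Delta$-stage works in a box

$$
B(\Delta)=\{\mathbf x\in\mathbb Z^A:\ \underline{\mathbf d}(\Delta)\le\mathbf x\le\mathbf d(\Delta)\}
$$

whose bounds are multiples of $\Delta$. A *grid point* is a vector in the box whose entries are all multiples of $\Delta$. The problem $\mathsf{TCT}(\Delta)$ is to find a cheapest grid point of makespan at most $T^*$.

Suppose that $\mathbf x$ solves $\mathsf{TCT}(\Delta)$ and that the box contains an optimum $\mathbf x'$ of $(\mathsf P)$. We construct an optimum of $(\mathsf P)$ close to $\mathbf x$. Let $\mathbf t$ and $\mathbf t'$ be the earliest times of the two vectors, and put $\mathbf w=\mathbf t'-\mathbf t$. Number the nodes so that $w_1\le w_2\le\dots\le w_{|V|}$, and define $\mathbf h$ by

$$
h_s=0,\qquad h_{k+1}-h_k=(w_{k+1}-w_k)\bmod\Delta\qquad(1\le k<|V|).
$$

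Each remainder is nonnegative, at most $w_{k+1}-w_k$, and at most $\Delta-1$. Summing consecutive remainders shows that $\mathbf h$ is a part of $\mathbf w$, that $\mathbf h\equiv\mathbf w\pmod\Delta$, and that $|h_j-h_i|\le n(\Delta-1)$ for all $i,j$.

Apply Lemma 2.1. Both new schedules have their durations in the box and finish by $T^*$. The times $\mathbf t'-\mathbf h=\mathbf t+(\mathbf w-\mathbf h)$ are multiples of $\Delta$. So rounding $\mathbf x'-\mathbf y$ up to multiples of $\Delta$ gives a grid point that still fits these times and costs no more. By the optimality of $\mathbf x$, we get $C(\mathbf x'-\mathbf y)\ge C(\mathbf x)$.

Now (2) gives $C(\mathbf x+\mathbf y)\le C(\mathbf x')$, so $\mathbf x+\mathbf y$ is an optimum of $(\mathsf P)$. Since $|y_{ij}|\le|h_j-h_i|$, this establishes the first fact.

**Lemma 2.2 (Proximity)** *Let $\mathbf x$ solve $\mathsf{TCT}(\Delta)$. If $B(\Delta)$ contains an optimum of $(\mathsf P)$, then it contains an optimum $\mathbf x^*$ of $(\mathsf P)$ with $\|\mathbf x^*-\mathbf x\|_\infty\le n(\Delta-1)$.*

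### 2.3 Solving $\mathsf{TCT}(\Delta)$ by minimum cuts

Let $\mathbf x$ be a grid point. A node or arc is *critical* if it lies on a longest $s,f$-path. A critical arc has the upper and lower capacities

$$
u_{ij}=c_{ij}(x_{ij}-\Delta)-c_{ij}(x_{ij}),\qquad \ell_{ij}=c_{ij}(x_{ij})-c_{ij}(x_{ij}+\Delta),
$$

except that $u_{ij}=\infty$ when $x_{ij}=\underline d_{ij}(\Delta)$, and $\ell_{ij}=0$ when $x_{ij}=d_{ij}(\Delta)$. Monotonicity and convexity give $0\le\ell_{ij}\le u_{ij}$.

A *cut* is a node set $S$ that contains $s$ but not $f$. Its *forward* arcs are the critical arcs leaving $S$, and its *backward* arcs are the critical arcs entering $S$. Its capacity is

$$
\operatorname{cap}(S)=\sum_{\text{forward}}u_{ij}-\sum_{\text{backward}}\ell_{ij}=\sum_{\text{forward}}(u_{ij}-\ell_{ij})+\sum_{i\in S}b_i,
$$

where $b_i$ is the total lower capacity leaving $i$ minus that entering $i$. The second expression makes minimizing the capacity an ordinary minimum cut problem, up to an additive constant. Indeed, for $i\ne s,f$, the term $b_i$ is represented by an arc of capacity $|b_i|$, from $i$ to $f$ if $b_i>0$ and from $s$ to $i$ otherwise.

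PROCEDURE PD($\Delta$)

**Step 0** Set $\mathbf x:=\mathbf d(\Delta)$.

**Step 1** If $L(\mathbf x)\le T^*$, return $\mathbf x$.

**Step 2** Compute the critical arcs, their capacities, and a cut $S$ of minimum capacity.

**Step 3** Shorten each forward arc by $\Delta$. Lengthen by $\Delta$ each backward arc with $\ell_{ij}>0$. Go to Step 1.

Assume that $\mathsf{TCT}(\Delta)$ is feasible. We show that whenever Step 1 is reached,

$$
\mathbf x\text{ is a cheapest grid point of makespan at most }\max\{L(\mathbf x),T^*\}. \tag{3}
$$

This holds initially, since $\mathbf d(\Delta)$ minimizes $C$ over the box. Suppose that it holds with $D=L(\mathbf x)>T^*$. Let $\kappa$ be the minimum cut capacity, and let $\mathbf t$ be the earliest times of $\mathbf x$. Note that $x_{ij}=t_j-t_i$ on every critical arc.

*(a) Every grid point $\mathbf x'$ with $L(\mathbf x')<D$ costs at least $C(\mathbf x)+\kappa$.*

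Let $\mathbf t'$ be the earliest times of $\mathbf x'$. The set $R=\{i:t'_i\ge t_i\}$ is a cut. Put $h_i=0$ on $R$ and $h_i=-\Delta$ elsewhere. All times are multiples of $\Delta$, so $\mathbf h$ is a part of $\mathbf t'-\mathbf t$. By Lemma 2.1, $\mathbf x'-\mathbf y$ is a grid point of makespan at most $D$. It costs at least $C(\mathbf x)$ by (3), so (2) gives $C(\mathbf x')\ge C(\mathbf x+\mathbf y)$.

Each $y_{ij}$ is either $0$ or $h_j-h_i$, and the arcs contribute to $C(\mathbf x+\mathbf y)-C(\mathbf x)$ as follows.

- A forward arc of $R$ must fit the times $\mathbf t+\mathbf h$. Thus $y_{ij}=-\Delta$, and it contributes $u_{ij}$.
- A backward arc of $R$ contributes $0$ or $-\ell_{ij}$. The remaining critical arcs contribute $0$.
- A noncritical arc contributes at least $0$, by (3). Indeed, all $s,f$-paths through it have length at most $D-\Delta$, so changing this arc alone by $y_{ij}$ gives a grid point of makespan at most $D$.

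The total is at least $\operatorname{cap}(R)\ge\kappa$, which proves (a). Since $\mathsf{TCT}(\Delta)$ is feasible, such an $\mathbf x'$ exists, and so $\kappa$ is finite.

*(b) Step 3 produces a grid point of cost $C(\mathbf x)+\kappa$ and makespan at most $D-\Delta$.*

As $\kappa$ is finite, the definition of the capacities shows that the new vector is a grid point of the stated cost. Put $\hat t_i=t_i$ on $S$ and $\hat t_i=t_i-\Delta$ elsewhere. Split any $s,f$-path at all of its critical nodes, and consider a piece from $i$ to $j$.

If the piece is a critical arc, Step 3 makes its length at most $\hat t_j-\hat t_i$. Otherwise it contains no critical arc, and its length does not change. That length is less than $t_j-t_i$, or the piece would extend to a longest $s,f$-path. It is therefore at most $t_j-t_i-\Delta\le\hat t_j-\hat t_i$. Summing over the pieces bounds the new path length by $\hat t_f-\hat t_s=D-\Delta$, which proves (b).

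By (a) and (b), the new vector is a cheapest grid point of makespan less than $D$. Both its own makespan and $T^*$ are less than $D$, so (3) is preserved. On termination, (3) says that $\mathbf x$ solves $\mathsf{TCT}(\Delta)$.

The makespan starts at $L(\mathbf d(\Delta))$, falls by at least $\Delta$ per cut, and never goes below $L(\underline{\mathbf d}(\Delta))$. These two values differ by at most the sum of the side lengths of the box. This gives the second fact.

**Lemma 2.3** *If $\mathsf{TCT}(\Delta)$ is feasible and every side of $B(\Delta)$ has length at most $k\Delta$, then PD($\Delta$) solves $\mathsf{TCT}(\Delta)$ with at most $nk$ minimum cuts.*

### 2.4 The Scaling PD-algorithm

Let $U=\max_{(i,j)\in A}(d_{ij}-\underline d_{ij})$, and let $p$ be the least nonnegative integer with $U\le 4n\,2^p$.

SCALING PD-ALGORITHM

**Step 0** Set $\Delta:=2^p$. Round $\mathbf d$ up and $\underline{\mathbf d}$ down to multiples of $\Delta$, obtaining $\mathbf d(\Delta)$ and $\underline{\mathbf d}(\Delta)$.

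**Step 1** Let $\mathbf x^\Delta$ be the vector returned by PD($\Delta$).

**Step 2** If $\Delta=1$, output $\min\{\mathbf x^\Delta,\mathbf d\}$ and stop.

**Step 3** For each arc, set

$$
d_{ij}(\tfrac\Delta2):=\min\{d_{ij}(\Delta),\ x^\Delta_{ij}+n\Delta\},\qquad
\underline d_{ij}(\tfrac\Delta2):=\max\{\underline d_{ij}(\Delta),\ x^\Delta_{ij}-n\Delta\}.
$$

**Step 4** Halve $\Delta$ and go to Step 1.

This is the algorithm of [Hochbaum (2023)], with our choice of the large constant $M$ and three small corrections.

- The penalty includes the term $c_{ij}(\underline d_{ij})$, which keeps the extended cost convex.
- The output is truncated at $\mathbf d$, since the rounded bounds may exceed $\mathbf d$.
- PD($\Delta$) tests $L(\mathbf x)\le T^*$, instead of counting down to $T^*(\Delta)=\lfloor T^*/\Delta\rfloor\Delta$. The two targets are equivalent for grid points. The direct test also covers a stage that starts below the target and a cut that gains more than $\Delta$.

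At each stage, the box has three properties:

1. Its bounds are multiples of $\Delta$.
2. Its sides have length at most $(4n+1)\Delta$.
3. It contains an optimum of $(\mathsf P)$.

The first box contains every optimum of TCT. Its side lengths are multiples of $\Delta$ smaller than $U+2\Delta\le(4n+2)\Delta$, so it has all three properties.

Suppose that $B(\Delta)$ has them. Property 3 implies $L(\underline{\mathbf d}(\Delta))\le T^*$, so $\mathsf{TCT}(\Delta)$ is feasible. By Lemma 2.3, Step 1 solves it with at most $n(4n+1)$ cuts. If $\Delta>1$, Lemma 2.2 shows that the next box still contains an optimum of $(\mathsf P)$. That box has bounds divisible by $\Delta/2$ and sides of length at most $2n\Delta=4n\cdot\frac\Delta2$, so the properties persist.

When $\Delta=1$, every vector in the box is a grid point. Hence $\mathbf x^\Delta$ is an optimum of $(\mathsf P)$, and the output is an optimum of TCT. There are $p+1$ stages, and the work outside the cut computations is $O(n)$ per cut and per stage. This completes the proof of Hochbaum's theorem.

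**Theorem 2.1** *Consider a feasible time cost tradeoff problem with $n$ arcs, convex expediting costs, integer durations and largest duration range $U$. The Scaling PD-algorithm finds an optimal solution with at most $n(4n+1)(p+1)$ minimum cuts, whichever minimum cuts it chooses. Its running time is $O\big(n^2\,T(|V|,|A|)\log\frac{U}{4n}\big)$, where the logarithm is read as at least 1.*

## References

[Ahuja, Hochbaum and Orlin (2004)] R. K. Ahuja, D. S. Hochbaum and J. B. Orlin. A cut-based algorithm for the nonlinear dual of the minimum cost network flow problem. *Algorithmica* 39:189–208, (2004).

[Bénilan and Picard (1979)] Ph. Bénilan and C. Picard. Quelques aspects non linéaires du principe du maximum. *Séminaire de Théorie du Potentiel, Paris, No. 4*, Lecture Notes in Mathematics 713, Springer, (1979).

[Cook et al. (1986)] W. Cook, A. M. H. Gerards, A. Schrijver and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming* 34:251–264, (1986).

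[Hochbaum (2016)] D. S. Hochbaum. A polynomial time repeated cuts algorithm for the time cost tradeoff problem: The linear and convex crashing cost deadline problem. *Computers & Industrial Engineering* 95:64–71, (2016).

[Hochbaum (2023)] D. S. Hochbaum. Errata: A polynomial time repeated cuts algorithm for the time cost tradeoff problem: The linear and convex crashing cost deadline problem. Manuscript, June 6, (2023).

[Hochbaum and Shanthikumar (1990)] D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM* 37:843–862, (1990).

[Iwata and Shigeno (2002)] S. Iwata and M. Shigeno. Conjugate scaling algorithm for Fenchel-type duality in discrete convex optimization. *SIAM Journal on Optimization* 13:204–211, (2002).

[Kolmogorov and Shioura (2009)] V. Kolmogorov and A. Shioura. New algorithms for convex cost tension problem with application to computer vision. *Discrete Optimization* 6:378–393, (2009).

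[Luo, Jin and Ye (2024)] R. Luo, K. Jin and Z. Ye. Simple $k$-crashing plan with a good approximation ratio. arXiv:2404.10514, (2024).

[Murota (2003)] K. Murota. *Discrete Convex Analysis*. SIAM, Philadelphia, (2003).

[Murota and Shioura (2023)] K. Murota and A. Shioura. Note on steepest descent algorithm for quasi L$^\natural$-convex function minimization. arXiv:2307.11491, (2023).

[Phillips and Dessouky (1977)] S. Phillips and M. I. Dessouky. Solving the project time/cost tradeoff problem using the minimal cut concept. *Management Science* 24:393–400, (1977).
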